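# When the Discarded 99% Matters: The Optimal Rates of Independent Block Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishchenko, Hanzely and Richtárik showed that each of $n$ workers can send an independent random fraction $\tau=1/n$ of its gradient blocks without slowing down gradient descent. We determine, up to logarithms, the best rate that any method can extract from such messages. Suppose that the local functions share a minimizer and the condition number is $\kappa$. If the master receives the sum of the messages, the optimal number of rounds is
$$\sqrt\kappa+\min\{\kappa/(n\tau),\ \sqrt{\kappa/\tau}\}.$$
This exceeds the known lower bound for independent compression by a factor of up to $n^{1/4}$. If the master receives each message separately, $\sqrt{\kappa/\tau}$ is replaced by $\sqrt{\kappa/n}/\tau$.

Both lower bounds hold for arbitrary randomized methods, on least squares problems whose local Hessians agree to within 1%. On the same problems, sending the whole gradient with probability $\tau$ requires only $\sqrt\kappa$ rounds. These two ways of saving communication have identical guarantees for gradient descent, but their optimal rates can differ by a factor of $\sqrt n$.

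## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where worker $i$ holds a convex $L$-smooth function $f_i$, the average $f$ is $\mu$-strongly convex, and $\kappa\triangleq L/\mu$. The coordinates are split into $m$ blocks.

In the *independent block sampling* of Mishchenko, Hanzely and Richtárik [1], every worker reports its gradient on its own random set of $\tau m$ blocks. When the $f_i$ share a minimizer, their method IBCD needs $O((\kappa+\kappa/(n\tau))\log\frac1\varepsilon)$ rounds, so $\tau=1/n$ matches gradient descent. They obtain the same rate for *Bernoulli sampling*, in which a worker reports its whole gradient with probability $\tau$. They also obtain acceleration, under an additional strong growth condition.

We ask what the best method can do with these messages, and whether the two sampling schemes remain equivalent for it.

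### 1.1 From Bernoulli sampling to block sampling

An example with two blocks $x_1,x_2$ explains why they do not. Let every $f_i$ be steep along $x_1-x_2$ and nearly flat along $x_1+x_2$. The gradient of worker $i$ has the form $(s_i+p_i,\ s_i-p_i)$. The flat part $s_i$ is what an accelerated method needs. The steep part $p_i$ can be much larger and can vary between workers, even when their Hessians agree to within 1%.

With whole gradients, $p_i$ stays in the steep directions, where it is quickly damped. With block sampling, the two blocks come from different workers and the $p_i$ fail to cancel. The master has to wait about $1/\tau$ rounds to see all blocks of a given worker. If it sees only sums, it needs about $n$ rounds to solve for the $n$ unknown vectors $p_i$. Our construction forces such a wait at every step of an accelerated method.

### 1.2 From compression lower bounds to block sampling

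The closest earlier result is due to He, Huang and Yuan [2]. For linear-span methods and worst-case independent unbiased compressors with variance parameter $\omega$, they prove the lower bound $\Omega((\omega+(1+\omega/\sqrt n)\sqrt\kappa)\log\frac1\varepsilon)$. Block sampling has $\omega=1/\tau-1$. Their bound is attained by ADIANA [3], whose workers keep state. Their model allows more local work than ours. However, their theorem does not cover interpolation or similar workers, and it does not distinguish between the two sampling schemes.

Lower bounds for finite sums [4] and for interpolation [5, 6] concern whole sample gradients. Theorem 3 below shows that whole gradients cause no slowdown on our problems, so a different argument is needed. We build on lower bounds for randomized methods that use exact matrix–vector products [7, 8, 9]. Our new ingredient is a bound for methods that get a noisy product immediately and the exact product after a delay.

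### 1.3 Contributions

- We prove lower bounds for every method based on independent block sampling, with no restriction on the master's memory or computation (Section 3).
- We match them up to logarithms (Section 4). The method combines known acceleration techniques with a step that recovers local gradients from sums.
- We separate block sampling from Bernoulli sampling by a factor of $\sqrt n$, up to logarithms (Section 5).

| What the master receives | Optimal number of rounds | At $\tau=1/n$, $\kappa\ge n$ |
|---|---|---|
| Sum of sampled blocks | $\sqrt\kappa+\min\{\frac{\kappa}{n\tau},\sqrt{\kappa/\tau}\}$ | $\sqrt{n\kappa}$ |
| Each worker's sampled blocks | $\sqrt\kappa+\min\{\frac{\kappa}{n\tau},\frac{\sqrt{\kappa/n}}{\tau}\}$ | $\sqrt{n\kappa}$ |
| Sum of Bernoulli-sampled gradients | $\sqrt\kappa$ | $\sqrt\kappa$ |

*Table 1: Rates on the nearly identical quadratics of Definition 1, up to logarithms. The first two rows are also the optimal rates for all problems satisfying Assumptions 1 and 2.*

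## 2 Practical Implications and Limitations

### 2.1 Main limitation

Our lower bounds are oracle bounds. In each round the workers evaluate sampled partial derivatives at one common point, and the master holds no data. Local steps, several evaluations with the same block sample, and deliberately chosen blocks are not covered. The blocks must be large, and we make no attempt to optimize the constants, which are also large.

### 2.2 Practical implications

**Sparsification as a plug-in.** Suppose that an existing method is simply fed the average of the sparsified gradients. On ill-conditioned problems it needs about $1/\sqrt\tau$ times as many rounds as accelerated gradient descent, whatever the method.

**Aggregation.** A reduce operation or secure aggregation hides the individual messages. With stateless workers, this can cost a factor of $n^{1/4}$.

**Similar data.** On least squares problems with similar workers and a common minimizer, dropping workers can take polynomially fewer rounds than dropping blocks, at the same expected traffic per round.

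## 3 Lower Bounds for Independent Block Sampling

### 3.1 Technical assumptions

Throughout, $n\ge3$, $1/n\le\tau\le1/2$, $\tau m$ is an integer, and $b\triangleq n\tau$. Norms are Euclidean, and $c,C$ denote positive absolute constants. We use the two main assumptions of [1].

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 2.** The minimizer $x^*$ of $f$ satisfies $\nabla f_i(x^*)=0$ for all $i$.

The lower bounds hold on a much smaller class.

**Definition 1.** The functions $f_i(x)=\frac12(x-x^*)^\top H_i(x-x^*)$ are *nearly identical quadratics* if $\mu I\preceq H_i\preceq LI$ and $0.99H\preceq H_i\preceq1.01H$ for all $i$, where $H=\frac1n\sum_iH_i$.

### 3.2 What the master observes

Write $x_U$ for $x$ with the blocks outside $U$ set to zero. In round $t$ the master picks a point $x^t$. Each worker then draws a uniformly random set $U_i^t$ of $\tau m$ blocks, independently across workers and rounds. The master learns these sets and receives one of the following.

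- **Sum oracle:** the vector $\sum_i(\nabla f_i(x^t))_{U_i^t}$. Here we set $W\triangleq n$.
- **Individual oracle:** all the vectors $(\nabla f_i(x^t))_{U_i^t}$. Here we set $W\triangleq1/\tau$.

IBCD and its accelerated variant use the sum oracle. ISEGA [1] can be run with the individual oracle.

A *method* is any measurable, possibly randomized, rule for choosing the points and the output $\hat x$. It is *$\varepsilon$-accurate* on a class if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^0-x^*\|^2$ for every problem in the class. We take $x^0=0$.

### 3.3 The hard problem

Let each block have size $p$. The construction has parameters $h\le m$, $\theta\in(0,1]$ and $\eta\in(0,\frac12]$.

Let $Q$ be an $(h-1)\times h$ matrix whose rows are orthonormal and orthogonal to the all-ones vector. Change variables orthogonally in the first $h$ blocks:
$$v=\frac1{\sqrt h}\sum_{j\le h}x_j,\qquad u_l=\sum_{j\le h}Q_{lj}x_j,\qquad u=(u_1,\dots,u_{h-1}).$$
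Put $N=\lceil(1+\eta)p\rceil$. Draw independently a uniform unit vector $v^*\in\mathbb R^p$ and matrices
$$B\in\mathbb R^{N\times p},\qquad G_1,\dots,G_n\in\mathbb R^{(N+4hp)\times(h-1)p}$$
with independent $\mathcal N(0,1/p)$ entries. Let $J$ embed $\mathbb R^N$ as the first $N$ coordinates of $\mathbb R^{N+4hp}$. With $\Lambda=16\cdot10^6h$, define
$$f_i(x)=\frac\Lambda2\Big(\|u\|^2+\sum_{j>h}\|x_j\|^2\Big)+\frac12\|r_i(x)\|^2,\qquad r_i(x)=\theta JB(v-v^*)+G_iu.\tag{2}$$
The common minimizer has $v=v^*$ and all other variables zero, so $\|x^*\|=1$. The matrix $B$ makes the flat variable $v$ hard to find. The matrices $G_i$ create fresh disagreement between the workers whenever the master tries a new direction.

### 3.4 The lower bound

**Theorem 1.** *Let $\kappa\ge C$ and $\varepsilon\le1/\kappa$, and let the block size be sufficiently large in terms of $n,m,\tau,\kappa,\varepsilon$. With either oracle, a method that runs $T$ rounds and is $\varepsilon$-accurate on nearly identical quadratics satisfies*
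$$T\ \ge\ c\left(\sqrt\kappa+\frac1{\ln^2n}\min\left\{\frac\kappa{n\tau},\sqrt{\frac{W\kappa}{n\tau}}\right\}\right)\ln\frac1\varepsilon .$$
*This remains true if all the sets $U_i^t$ are disclosed in advance.*

We record two special cases. The first is the sampling ratio recommended in [1].

**Corollary 1.** *If $\tau=1/n$, then $\Omega(\min\{\kappa,\sqrt{n\kappa}\}\ln^{-2}n\,\ln\frac1\varepsilon)$ rounds are necessary with either oracle. For $\kappa\le n$, IBCD is therefore optimal up to $O(\ln^2n)$.*

**Corollary 2.** *If $\kappa\ge n^2\tau$, the sum oracle requires $\Omega(\sqrt{\kappa/\tau}\,\ln^{-2}n\,\ln\frac1\varepsilon)$ rounds. In this regime the accelerated rate $O(\sqrt\kappa\ln\frac1\varepsilon)$ is possible only if $\tau=\Omega(\ln^{-4}n)$.*

For example, take $\tau=n^{-1/2}$ and $\kappa\ge n^{3/2}$. Up to logarithms, the bound of [2] is $\sqrt\kappa$, whereas Corollary 2 gives $n^{1/4}\sqrt\kappa$.

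## 4 A Matching Method

Algorithm 1 uses linear coupling [10] and the snapshot momentum of Katyusha [11]. To *decode* a point, the master queries it repeatedly until the linear equations it has received determine every local gradient there. Lemma 5 shows that the expected number of rounds this takes is at most
$$q\triangleq\left\lceil2W+\frac{2(1+\ln(nm))}\tau\right\rceil=O(W\ln(nm)).$$

**Algorithm 1** (one stage, with input $x^0$ and parameters $\alpha,\beta$).

1. Set $z^0=\tilde x=x^0$, $R=\lceil6/\alpha\rceil$, and $h_i=0$ for all $i$.
2. For $t=0,\dots,R-1$:
   - If $\beta>0$ and $q$ divides $t$, refresh the snapshot. For $t>0$, let $\tilde x$ be the average of $x^{t-q+1},\dots,x^t$. Decode $\tilde x$ and set $h_i=\nabla f_i(\tilde x)$.
   - Query $y^t=\alpha z^t+\beta\tilde x+(1-\alpha-\beta)x^t$.
   - Form $g^t=\frac1n\sum_ih_i+\frac1{n\tau}\sum_i(\nabla f_i(y^t)-h_i)_{U_i^t}$.
   - Set $z^{t+1}=z^t-\frac\alpha\mu g^t$ and $x^{t+1}=y^t-\frac{\alpha^2}\mu g^t$.
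3. Return the average of $x^1,\dots,x^R$. If the stage would exceed $4(2R+q)$ rounds, stop and return $x^0$.

The master stores the $h_i$, so it can form $g^t$ from the sum oracle.

**Theorem 2.** *Let Assumption 1 hold, and restart Algorithm 1 repeatedly from its output.*

*(i) With $\beta=1/q$ and $\alpha=\min\{\frac1{2\sqrt\kappa},\sqrt{\frac b{2q\kappa}}\}$, it is $\varepsilon$-accurate after $O((q+\sqrt\kappa+\sqrt{q\kappa/b})\ln\frac\kappa\varepsilon)$ rounds.*

*(ii) If Assumption 2 also holds, then with $\beta=0$ and $\alpha=\min\{\frac1{2\sqrt\kappa},\frac b{2\kappa}\}$, it is $\varepsilon$-accurate after $O((\sqrt\kappa+\kappa/b)\ln\frac\kappa\varepsilon)$ rounds.*

Part (ii) is the analogue of the minibatch rate of [5]. Using (i) when $q\le\kappa/b$ and (ii) otherwise gives the following.

**Corollary 3.** *Under Assumptions 1 and 2, and for $\varepsilon\le1/\kappa$, it suffices to use $O((\sqrt\kappa+\min\{\kappa/b,\sqrt{q\kappa/b}\})\ln\frac1\varepsilon)$ rounds. Hence Theorem 1 is tight for both oracles, up to logarithms of $n$ and $m$.*

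## 5 The Bernoulli Alternative

Suppose instead that each worker independently sends its whole gradient with probability $\tau$, and the master receives the sum. The next result follows the analysis of accelerated stochastic least squares by Jain et al. [12]. We include its short proof to make the separation self-contained.

**Theorem 3.** *Run Algorithm 1 with $\beta=0$ and $\alpha=\frac1{2\sqrt\kappa}$, taking $g^t$ to be $\frac1{4n\tau}$ times the total of four Bernoulli rounds at $y^t$. With restarts, it is $\varepsilon$-accurate on nearly identical quadratics after $O(\sqrt\kappa\ln\frac1\varepsilon)$ rounds.*

**Corollary 4.** *In the setting of Theorem 1, let $\tau=1/n$ and $\kappa\ge n$. Block sampling needs $\Omega(\sqrt n/\ln^2n)$ times as many rounds as Bernoulli sampling, even with the individual oracle.*

## A Future Work

- The logarithmic gap between Theorems 1 and 2 remains open, as does the smallest block size for which Theorem 1 holds.
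- Theorem 3 uses the quadratic structure. We do not know whether it extends to similar non-quadratic functions.

## B Proofs for Section 3

### B.1 Key techniques

All parameters except $p$ are fixed, and $p\to\infty$. The symbols $o(1)$ and $O(1)$ are meant in probability. The method may depend arbitrarily on $p$, so the estimates are uniform over methods. We write $P_V$ for the orthogonal projector onto $V$, and $P_V^\perp=I-P_V$.

We use three standard facts.

**(F1) Gaussian conditioning** (see [13]). Let $A$ have independent $\mathcal N(0,1/p)$ entries. Suppose that products $Av$ and $A^\top a$ are requested one at a time, each request depending only on earlier answers and on randomness independent of $A$. Let $V$ and $\mathcal W$ be the spans of the vectors $v$ and $a$ requested so far. Given the past, $P_{\mathcal W}^\perp AP_V^\perp$ has the law of $P_{\mathcal W}^\perp A'P_V^\perp$, where $A'$ is an independent copy of $A$.

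**(F2) Singular values** [14]. For $k\ge k'$, the singular values of a standard Gaussian $k\times k'$ matrix lie within $\sqrt{k'}+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.

**(F3) Chernoff bounds** (see [15]). A sum of independent indicators with mean at most $\nu$ reaches $6\nu$ with probability at most $2^{-6\nu}$. Suppose that independent positive semidefinite $k\times k$ matrices have norm at most $\rho$, and their sum has mean $\succeq\nu I$. Then the smallest eigenvalue of the sum is below $\nu/2$ with probability at most $ke^{-\nu/(8\rho)}$.

### B.2 Useful Lemmata

Let $G_i'$ consist of the first $N$ rows of $G_i$, and $G_i''$ of the remaining rows. By (F2), the following event $\mathcal E$ has probability tending to one:
$$\sigma_{\min}(B)\ge\eta/3,\qquad\|B\|\le3,\qquad\|G_i\|\le4\sqrt h,\qquad\sigma_{\min}(G_i'')\ge\sqrt h\quad\text{for all }i.$$
The conditions on $G_i$ are vacuous when $h=1$.

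**Lemma 1.** *On $\mathcal E$, the functions (2) are nearly identical quadratics with $L=2\Lambda$ and $\mu=\theta^2\eta^2/18$.*

*Proof.* Put $\|x\|_\circ^2=\Lambda(\|u\|^2+\sum_{j>h}\|x_j\|^2)+\theta^2\|Bv\|^2$. This lies between $\frac{\theta^2\eta^2}9\|x\|^2$ and $\Lambda\|x\|^2$. Since $\|G_iu\|\le10^{-3}\sqrt\Lambda\|u\|$,
$$\big|x^\top H_ix-\|x\|_\circ^2\big|=\big|2\langle\theta JBv,G_iu\rangle+\|G_iu\|^2\big|\le0.002\|x\|_\circ^2.$$
Both requirements of Definition 1 follow. ∎

The core of the argument is a game that involves only $B$ and $v^*$.

**The delayed product game.** A player receives $Bv^*$ and starts with the subspace $Z=\{0\}$ of $\mathbb R^N$. Each *phase* has two parts.

- **(a)** In any adaptive order, the player requests exact products $Bv$ and noisy products $B^\top z_s+\xi_s$. Each $\xi_s\sim\mathcal N(0,I/p)$ is fresh. The vectors $z_s$ of the phase must be orthogonal to $Z$ and satisfy $\|\sum_s\lambda_sz_s\|\le\frac12\|\lambda\|$ for all $\lambda$.
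- **(b)** The player enlarges $Z$ to a subspace that contains $Bv^*$, all products $Bv$ received so far, and all $z_s$. It then learns $B^\top$ exactly on $Z$.

The total number of products, counting a basis of $Z$, is at most some $M$ independent of $p$.

**Lemma 2.** *After $K$ phases, any output $\hat v$ satisfies $\|\hat v-v^*\|^2\ge\frac\eta2e^{-2\eta K}$ with probability tending to one.*

*Proof.* We construct a short vector $\chi$ with $\langle\chi,v^*\rangle=1$ that is almost orthogonal to the output. Fix the player's random bits and put $\delta=1+\eta$.

*Step 1: innovations.* Append the $M$ rows $\xi_s^\top$ to $B$, obtaining a Gaussian matrix $A$. A noisy product is $A^\top(z_s,\mathbf 1_s)$, where $\mathbf 1_s$ is a standard basis vector of $\mathbb R^M$. An exact transposed product is $A^\top(z,0)$. We may let the player see $Av$ in place of $Bv$.

For the analysis, treat $v_0=v^*$ as the first request of phase 1. Orthonormalize the requests in chronological order, dropping dependent ones. This gives $v_0,v_1,\ldots\in\mathbb R^p$ and $a_1,a_2,\ldots\in\mathbb R^{N+M}$.

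Let $e_t$ be the component of $Av_t$ orthogonal to the earlier $a_s$. Let $g_s$ be the component of $A^\top a_s$ orthogonal to the earlier $v_t$. Then
$$A^\top a_s=g_s+\sum_t\langle a_s,e_t\rangle v_t.\tag{3}$$
Indeed, $\langle a_s,Av_t\rangle=\langle a_s,e_t\rangle$ if $v_t$ precedes $a_s$, and $\langle a_s,e_t\rangle=0$ otherwise.

Apply (F1) conditionally on $v^*$. Given the past, each $e_t$ and $g_s$ is a projection of an $\mathcal N(0,I/p)$ vector onto a subspace of bounded codimension. Hence
$$\|e_t\|^2=\delta+o(1),\qquad\|g_s\|^2=1+o(1).$$
Moreover, each of these vectors has projection $o(1)$ onto any subspace of bounded dimension determined before it. In particular, the last $M$ coordinates of $e_t$ are $o(1)$.

*Step 2: the certificate.* Define
$$\chi=v^*+\sum_s\psi_sg_s,\qquad\varphi_t=\langle v_t,\chi\rangle,\qquad\psi_s=-\Big\langle a_s,\sum_t\varphi_te_t\Big\rangle.$$
This is a chronological recursion, because $v_t$ is orthogonal to later $g_s$ and $a_s$ is orthogonal to later $e_t$. All coefficients are $O(1)$. We have $\langle\chi,v^*\rangle=1$, and (3) gives
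$$\langle A^\top a_s,\chi\rangle=\langle g_s,\chi\rangle-\psi_s=o(1).\tag{4}$$

*Step 3: the certificate grows slowly.* Let $\Phi_k=\sum\varphi_t^2$ and $F_k=\sum\varphi_te_t$, both summed over the first $k$ phases. Near orthogonality gives
$$\|F_k\|^2=\delta\Phi_k+o(1),\qquad\|F_k-F_{k-1}\|^2=\delta(\Phi_k-\Phi_{k-1})+o(1).$$
At the end of part (a) of phase $k$, the $a_s$ span an orthogonal sum $\mathcal W\oplus\mathcal A$. Here $\mathcal W$ comes from the earlier phases, and $\mathcal A$ is spanned by the vectors $(z_s,\mathbf 1_s)$ of the current phase. Bessel's inequality, applied to the part of $\chi$ built so far, yields
$$\Phi_k\le1+\|P_{\mathcal W}F_k\|^2+\|P_{\mathcal A}F_k\|^2+o(1).$$

The $e_t$ of phase $k$ are orthogonal to $\mathcal W$, so $\|P_{\mathcal W}F_k\|\le\|F_{k-1}\|$.

Now take a unit vector $(z,\lambda)\in\mathcal A$. By the rules of the game, $z\perp Z$ and $\|z\|\le\frac12$. The first $N$ coordinates of $F_{k-1}$ lie in $Z$ by rule (b), and the last $M$ coordinates of $F_k$ are $o(1)$. Thus $\|P_{\mathcal A}F_k\|\le\frac12\|F_k-F_{k-1}\|+o(1)$. Altogether,
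$$\Phi_k\le1+\delta\Phi_{k-1}+\frac\delta4(\Phi_k-\Phi_{k-1})+o(1).$$
As $\delta/4\le\frac12$, we get $\Phi_k-\Phi_{k-1}\le2+2\eta\Phi_{k-1}+o(1)$. Since $\Phi_0=0$, it follows that $\Phi_K\le(e^{2\eta K}-1)/\eta+o(1)$. Therefore
$$\|\chi\|^2\le1+\|F_K\|^2+o(1)\le\frac3{2\eta}e^{2\eta K}+o(1).\tag{5}$$

*Step 4: guessing does not help.* At any moment, let $Y$ be the span of the vectors of $\mathbb R^p$ that the player has submitted or received. We claim that, given the player's view, the law of $(v^*,A)$ is invariant under $(v^*,A)\mapsto(Ov^*,AO^\top)$ for every orthogonal $O$ that fixes $Y$ pointwise.

This holds initially, because the prior and $Bv^*$ are invariant. A product $Av$ is invariant once $v$ has been added to $Y$. A product $A^\top a$ is equivariant, so conditioning on it preserves invariance under the subgroup that fixes its value. The claim follows by induction. In particular, if $P_Y^\perp v^*\ne0$, its direction is conditionally uniform in $Y^\perp$.

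Treat $\hat v$ as a last submitted vector, and build a basis of the final $Y$ chronologically from vectors of two kinds.

- The answers $A^\top a_s$. They satisfy (4) and have norm $O(1)$. By (3), each has distance at least $\operatorname{dist}(g_s,Y+\mathbb Rv^*)=1-o(1)$ from the preceding $Y$.
- For each submitted vector outside the current $Y$, its normalized component $y$ orthogonal to $Y$. The part of $\chi$ built before $y$ lies in $Y+\mathbb Rv^*$ and has norm $O(1)$. By the uniformity just proved, its inner product with $y$ is $o(1)$. Later $g_s$ are almost orthogonal to $y$ by Step 1. Hence $\langle y,\chi\rangle=o(1)$.

The Gram matrix of this basis has bounded size, entries $O(1)$, and determinant at least $1-o(1)$. Its inverse is therefore $O(1)$, and $\|P_Y\chi\|=o(1)$.

If $\|\hat v\|>2$, the lemma is immediate. Otherwise $\langle\chi,v^*-\hat v\rangle=1-o(1)$, and Cauchy–Schwarz with (5) completes the proof. ∎

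Next we identify runs of rounds that fit into one phase. An *observation* is a vector $\sum_{i\in S}\nabla_jf_i(x)$ received by the master, where $\nabla_j$ is the gradient in block $j$. For the individual oracle, $S$ is a singleton. Blocks $j>h$ carry no information and are ignored. The *pattern* of an observation is the $n\times h$ indicator matrix of $S\times\{j\}$. For a matrix $X$, let $\bar X$ be obtained by replacing each entry with the mean of its row.

**Definition 2.** Consider a run of rounds whose observations involve $n'$ distinct workers. The run is *$\Gamma$-opaque* if every $X$ in the span of its patterns satisfies
$$n'\|\bar X\|_F^2\le\Gamma\|X-\bar X\|_F^2.\tag{6}$$

Opacity depends only on the sampled sets. By summing over coordinates, (6) extends to combinations of patterns with vector coefficients.

**Lemma 3.** *Let $\Gamma\ge1$ and $\theta^2=1/(1224\Gamma)$. Fix the sampled sets, and suppose that the rounds split into $K$ consecutive runs, each of which is $\Gamma$-opaque or consists of a single round. Then any method applied to (2) has $\|\hat x-x^*\|^2\ge\frac\eta2e^{-2\eta K}$ with probability tending to one.*

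*Proof.* We describe a player that simulates the method using one phase per run.

*Step 1: form of an observation.* Split $G_i=[G_{i1},\dots,G_{i,h-1}]$ into matrices with $p$ columns, and stack all the $G_{il}$ vertically into a Gaussian matrix $\mathbf G$. Up to a known term, the observation for $(S,j)$ at $x$ equals
$$B^\top z+\mathbf G^\top a,\qquad z=\frac\theta{\sqrt h}\sum_{i\in S}J^\top r_i(x),\qquad a_{il}=1_{\{i\in S\}}Q_{lj}\,r_i(x).\tag{7}$$

Let $V$ be the span of the vectors $v,u_1,\dots,u_{h-1}$ of all points queried so far, and let $V_0$ be its value at the start of the run. Define
$$Z=\mathbb RBv^*+BV_0+\sum_iG_i'V_0^{h-1},\qquad\mathcal R_i=Z\oplus G_i''V_0^{h-1}.$$
In the first run, take all of these spaces to be zero.

The player will always know $B$ and $\mathbf G$ on $V$, and hence the residuals $r_i$. At the start of a run it will also know $B^\top$ on $Z$ and every $G_{il}^\top$ on $\mathcal R_i$. Replacing $r_i$ by $P_{\mathcal R_i}^\perp r_i$ in (7) therefore changes the observation by a known vector. Call the resulting pair $(z,a)$ *reduced*. Note that its $z$ is orthogonal to $Z$.

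*Step 2: the signal is weak.* We show that, on $\mathcal E$, every linear combination $(z,a)$ of the reduced pairs of an opaque run satisfies
$$\|z\|\le\tfrac12\|a\|.\tag{8}$$
For a point $x$, let
$$\zeta(x)=\big(\theta P_Z^\perp B(v-v^*),\ \sqrt h\,(P_{V_0}^\perp u_l)_l\big)\in Z^\perp\times(V_0^\perp)^{h-1}.$$
Then $P_{\mathcal R_i}^\perp r_i(x)=T_i\zeta(x)$, where $T_i(\zeta_1,\zeta_2)=P_{\mathcal R_i}^\perp(J\zeta_1+G_i\zeta_2/\sqrt h)$.

On $\mathcal E$ we have $\|T_i\zeta\|\le\|\zeta_1\|+4\|\zeta_2\|$. For a bound in the other direction, split $T_i\zeta=(t',t'')$ after coordinate $N$. Then
$$\|t''\|=\min_{u'\in V_0^{h-1}}\frac{\|G_i''(\zeta_2-u')\|}{\sqrt h}\ge\|\zeta_2\|,\qquad\|\zeta_1\|\le\|t'\|+4\|t''\|.$$
Consequently $\frac1{18}\|\zeta\|^2\le\|T_i\zeta\|^2\le17\|\zeta\|^2$.

Combine observations $(S_s,j_s)$ at points $x_s$ with coefficients $\lambda_s$, and set
$$X_{ij}=\sum_{s:\ i\in S_s,\ j_s=j}\lambda_s\zeta(x_s).$$
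The combined pair is $z=\frac\theta{\sqrt h}\sum_iJ^\top T_i\sum_jX_{ij}$ and $a_{il}=T_i\sum_jQ_{lj}X_{ij}$. Hence
$$\|z\|^2\le17\theta^2n'\|\bar X\|_F^2,\qquad\|a\|^2\ge\tfrac1{18}\|X-\bar X\|_F^2.$$
By (6), $\|z\|^2\le306\,\theta^2\Gamma\|a\|^2=\frac14\|a\|^2$, which is (8).

*Step 3: simulation.* The player generates products with $\mathbf G$ as they are needed, following (F1). During an opaque run it maintains pairs $(z_s,a_s)$ that span the reduced pairs so far, with the $a_s$ orthonormal. It knows $o_s=B^\top z_s+\mathbf G^\top a_s$, though not the two summands. It aborts if (8) fails on the span of the reduced pairs.

- **A new unit vector $v\perp V$.** The player requests $Bv$. It knows $\langle a_s,\mathbf Gv\rangle=\langle o_s,v\rangle-\langle z_s,Bv\rangle$, and it knows the component of $\mathbf Gv$ in $\bigoplus_{i,l}\mathcal R_i$. It draws the remaining component of $\mathbf Gv$ afresh.
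- **A new observation.** The player subtracts earlier pairs from the reduced pair so that $a$ becomes orthogonal to all $a_s$. If $a=0$, then $z=0$ by (8), and the observation is already known. Otherwise it rescales so that $\|a\|=1$, requests $B^\top z+\xi$, and *defines* $P_V^\perp\mathbf G^\top a=P_V^\perp\xi$. By (F1), this is the correct conditional law. The required vector is
$$P_V^\perp(B^\top z+\xi)+P_V(B^\top z+\mathbf G^\top a),$$
and both terms are known. By (8) and the orthonormality of the $a_s$, these requests obey rule (a).
- **The end of a run.** The player updates $V_0$, $Z$ and the $\mathcal R_i$. The new $Z$ contains every $z_s$, and the new $\bigoplus_{i,l}\mathcal R_i$ contains every $a_s$. Part (b) reveals $B^\top$ on $Z$, and hence $\mathbf G^\top a_s=o_s-B^\top z_s$. The player extends $\mathbf G^\top$ to all of $\bigoplus_{i,l}\mathcal R_i$ using (F1).

For a single-round run, the player makes no noisy requests. It ends the phase first, after which it knows all gradients at the queried point.

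Until an abort, the simulated execution has the same joint law with $(B,v^*)$ as the real one. In the real execution an abort is impossible on $\mathcal E$. The number of products does not grow with $p$. Since $\|\hat x-x^*\|\ge\|v(\hat x)-v^*\|$, Lemma 2 gives the claim. ∎

It remains to show that long runs are opaque.

**Lemma 4.** *In each of the following cases, $w$ consecutive rounds are $\Gamma$-opaque with probability at least $1-1/w$.*

*(i) Individual oracle: $h=2\lceil\log_2n\rceil\le m$, $1\le w\le\frac1{16\tau}$, and $\Gamma=6hwb$.*

*(ii) Sum oracle: $h=2$, $m\ge3$, $\frac{\ln n}\tau\le w\le\frac n{8000\ln n}$, and $\Gamma=2880wb$.*

*Proof.* (i) In one round, a worker samples $k$ given blocks with probability at most $\tau^k$. Take a union bound over sets of $h/2$ blocks and over the assignment of a round to each block. A given worker samples at least half of the first $h$ blocks with probability at most $2^h(w\tau)^{h/2}\le2^{-h}\le n^{-2}$.

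If no worker does so, each row of $X$ has at most $h/2$ nonzero entries. Cauchy–Schwarz gives $\|\bar X\|_F^2\le\frac12\|X\|_F^2$, that is, $\|\bar X\|_F\le\|X-\bar X\|_F$. By (F3), $n'\le6hwb$ except with probability $2^{-6hwb}\le1/n$. The total failure probability is at most $2/n\le1/w$.

(ii) Let $E\in\{0,1\}^{2w\times n}$ record which workers sampled block 1 and block 2 in each round. Its columns $E_i$ are independent and identically distributed.

We have $b\ge w\tau\ge\ln n$. By (F3), a row sum exceeds $6b$ with probability at most $n^{-4}$. A column sum is a sum of two binomial variables, so it exceeds $12w\tau$ with probability at most $2n^{-4}$. If none of these events occurs, then $\|E\|^2\le72w\tau b$.

For the smallest singular value, let $d_k=E_{2k-1}-E_{2k}$ for $k\le n/2$, so that $EE^\top\succeq\frac12\sum_kd_kd_k^\top$. The two indicators of one worker in one round have variance $\tau(1-\tau)$ and correlation $-1/(m-1)$. Hence $\mathbb E\,d_kd_k^\top\succeq\frac\tau2I$.

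Discard the terms with $\|d_k\|^2>24w\tau$. This changes each mean by at most $2w\cdot4n^{-4}\le\tau/4$ in norm, so the remaining sum has mean $\succeq\frac b{10}I$. By (F3), $EE^\top\succeq\frac b{40}I$ except with probability $2we^{-n/(1920w)}\le n^{-3}$.

Let $X$ have coefficient vectors $\lambda_1,\lambda_2\in\mathbb R^w$ on the two blocks. Then
$$\|\bar X\|_F^2=\tfrac12\|E^\top(\lambda_1,\lambda_2)\|^2,\qquad\|X-\bar X\|_F^2=\tfrac12\|E^\top(\lambda_1,-\lambda_2)\|^2.$$
The first quantity is thus at most $2880w\tau$ times the second, and $n'\le n$ gives (6). The total failure probability is at most $4n^{-3}\le1/w$. ∎

### B.3 Proof of Theorem 1

*A general bound.* Suppose that $w$ consecutive rounds are $\Gamma$-opaque with probability at least $1-1/w$. Put
$$\theta^2=\frac1{1224\Gamma},\qquad\eta=6\sqrt{\frac\Lambda{\theta^2\kappa}}=C_0\sqrt{\frac{h\Gamma}\kappa},$$
where $C_0\ge30$ is absolute, and assume that $\eta\le\frac12$. The constants in Lemma 1 then have ratio $\kappa$, and rescaling the functions gives the prescribed $L$ and $\mu$.

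Divide the rounds into $\lceil T/w\rceil$ windows of length $w$, padding the last one. Split every window that is not opaque into single rounds. The number $K$ of runs satisfies $\mathbb EK\le2\lceil T/w\rceil$.

Apply Lemma 3 to each of the finitely many outcomes of the sampling, and then use Jensen's inequality. For large $p$,
$$\mathbb E\big[1_{\mathcal E}\|\hat x-x^*\|^2\big]\ge\frac\eta4e^{-4\eta(T/w+1)}\ge\frac\eta{30}e^{-4\eta T/w}\ge\sqrt\varepsilon\,e^{-4\eta T/w}.$$
The last step uses $\eta\ge30/\sqrt\kappa$ and $\varepsilon\le1/\kappa$. Some fixed problem in $\mathcal E$ has at least this expected error. Therefore $\varepsilon$-accuracy forces
$$T\ge\frac w{8\eta}\ln\frac1\varepsilon=\frac w{8C_0}\sqrt{\frac\kappa{h\Gamma}}\,\ln\frac1\varepsilon.\tag{9}$$
Only the finitely many $T$ below this bound need to be excluded, so one threshold on $p$ suffices. Lemma 3 treats the sampled sets as fixed, so disclosing them changes nothing.

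*Choice of parameters.* For $h=w=\Gamma=1$ the probability requirement is vacuous, and $\eta\le\frac12$ holds for $\kappa\ge C$. Thus
$$T\ge c\sqrt\kappa\ln\tfrac1\varepsilon.\tag{10}$$
Let $W'=\min\{W,\kappa/b\}$ and $\Psi=\sqrt{W'\kappa/b}$, which is the minimum in the theorem. It remains to prove that $T\ge c\,\Psi\ln^{-2}n\,\ln\frac1\varepsilon$. Choose a small constant $c_2$, put $C_2=2/c_2$, and then choose a sufficiently small constant $c_1$.

*Case 1: $W'\le C_2\ln^2n/\tau$.* It suffices to treat the individual oracle, which can simulate the sum oracle. Let $h=2\lceil\log_2n\rceil\le5\ln n$ and $w=\lfloor c_1W'/\ln^2n\rfloor$.

If $w=0$ or $m<h$, then $W'=O(\ln^3n)$, where we use $1/\tau\le m$. In that event $\Psi=O(\sqrt\kappa\ln^{3/2}n)$, and (10) suffices.

Otherwise $1\le w\le c_1C_2/\tau\le\frac1{16\tau}$, so Lemma 4(i) applies. Since $W'\le\kappa/b$, we have $\eta\le5C_0\sqrt{6c_1}\le\frac12$. Inequality (9) gives
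$$T\ge\frac ch\sqrt{\frac{w\kappa}b}\,\ln\frac1\varepsilon=\Omega\Big(\frac\Psi{\ln^2n}\ln\frac1\varepsilon\Big).$$

*Case 2: $W'>C_2\ln^2n/\tau$.* This occurs only for the sum oracle. If $m=2$, then $\tau=\frac12$ and $\Psi\le\sqrt{2\kappa}$, so (10) suffices.

Otherwise take $h=2$ and $w=\lfloor c_2W'/\ln n\rfloor$. Then $\frac{\ln n}\tau\le w\le\frac n{8000\ln n}$, so Lemma 4(ii) applies. Also $\eta\le C_0\sqrt{5760c_2}\le\frac12$. Inequality (9) gives
$$T\ge c\sqrt{\frac{w\kappa}b}\,\ln\frac1\varepsilon=\Omega\Big(\frac\Psi{\sqrt{\ln n}}\ln\frac1\varepsilon\Big).\qquad∎$$

## C Proofs for Sections 4 and 5

### C.1 A useful lemma

**Lemma 5.** *Decoding a point takes at most $q$ rounds in expectation.*

*Proof.* With the individual oracle, some worker–block pair is still missing after $t$ rounds with probability at most $nme^{-\tau t}$. The expected time is therefore at most $1+(1+\ln(nm))/\tau\le q$.

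With the sum oracle, fix a block. Each round gives one linear equation in the $n$ local gradients on that block, with independent Bernoulli($\tau$) coefficients. Suppose that the earlier coefficient vectors span a subspace of codimension $r$. On this subspace some $r$ coordinates are determined by the others. Since $\tau\le\frac12$, the next vector leaves the subspace with probability at least $\pi_r=1-(1-\tau)^r$. This is Odlyzko's argument [16].

The time $T_j$ needed for block $j$ is thus dominated by a sum of independent geometric variables with parameters $\pi_1,\dots,\pi_n$. For $\lambda=\tau/2\le\pi_r/2$,
$$\mathbb Ee^{\lambda T_j}\le\prod_r\frac{\pi_r}{\pi_r-\lambda}\le\exp\Big(2\lambda\sum_r\frac1{\pi_r}\Big).$$
Using $1/\pi_r\le1+1/(\tau r)$, we conclude that
$$\mathbb E\max_jT_j\le\frac{\ln m}\lambda+2\sum_r\frac1{\pi_r}\le q.\qquad∎$$

### C.2 Proof of Theorem 2

First ignore the cap on the number of rounds. Fix a step, condition on the past, and drop the index $t$. Put
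$$s=\alpha^2/\mu\le1/L,\qquad\sigma^2=\mathbb E\|g-\nabla f(y)\|^2,\qquad D(x)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$
The estimator $g$ is unbiased. Smoothness and expansion of the square give
$$\mathbb Ef(x^+)\le f(y)-\tfrac s2\mathbb E\|g\|^2+s\sigma^2,$$
$$\tfrac\mu2\mathbb E\|z^+-x^*\|^2=\tfrac\mu2\|z-x^*\|^2+\alpha\langle\nabla f(y),x^*-z\rangle+\tfrac s2\mathbb E\|g\|^2.$$
By the definition of $y$ and convexity,
$$f(y)+\alpha\langle\nabla f(y),x^*-z\rangle\le\alpha f(x^*)+\beta f(\tilde x)+(1-\alpha-\beta)f(x)-\alpha D(x^*)-\beta D(\tilde x).$$

Independence of the workers gives $\sigma^2\le\frac1{bn}\sum_i\|\nabla f_i(y)-h_i\|^2$. Since each $f_i$ is convex and $L$-smooth, this is at most $\frac{2L}bD(\tilde x)$ in case (i) and at most $\frac{2L}bD(x^*)$ in case (ii). The factor $2Ls/b=2\kappa\alpha^2/b$ is at most $\beta$ in case (i) and at most $\alpha$ in case (ii). So $s\sigma^2$ is absorbed in both cases.

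Writing $\Delta(x)=f(x)-f(x^*)$, we obtain
$$\mathbb E\big[\Delta(x^+)+\tfrac\mu2\|z^+-x^*\|^2\big]\le(1-\alpha-\beta)\Delta(x)+\beta\Delta(\tilde x)+\tfrac\mu2\|z-x^*\|^2.$$
Sum over the stage and let $\Sigma=\sum_{t=1}^R\mathbb E\Delta(x^t)$. By convexity, the snapshot terms add up to at most $\beta(q\Delta(x^0)+\Sigma)$. Also $\beta q\le1$ and $\frac\mu2\|x^0-x^*\|^2\le\Delta(x^0)$. Hence $\alpha\Sigma\le3\Delta(x^0)$, and the average iterate has expected gap at most $\frac12\Delta(x^0)$.

In case (ii), a stage takes exactly $R$ rounds. In case (i), Lemma 5 bounds its expected length by $R+q\lceil R/q\rceil\le2R+q$, so the cap is exceeded with probability at most $\frac14$. In both cases, a capped stage multiplies the expected gap by at most $\frac34$. After $k$ stages,
$$\mathbb E\|\hat x-x^*\|^2\le\kappa(3/4)^k\|x^0-x^*\|^2.$$
Substituting $R=\lceil6/\alpha\rceil$ gives the stated bounds. ∎

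### C.3 Proof of Theorem 3

Translate so that $x^*=0$, and put $s=\alpha^2/\mu=1/(4L)$. We have $\mathbb Eg=Hy$. For every positive definite matrix $A$, independence and $b\ge1$ give
$$\mathbb E\|g\|_A^2\le\|Hy\|_A^2+\frac1{4n}\sum_i\|H_iy\|_A^2,$$
where $\|x\|_A^2=x^\top Ax$. Now $H_i^2\preceq LH_i$, and $H_i\preceq2H$ implies $H_iH^{-1}H_i\preceq2H_i$. Therefore
$$\mathbb E\|g\|^2\le\tfrac54L\,y^\top Hy,\qquad\mathbb E\|g\|_{H^{-1}}^2\le\tfrac32\,y^\top Hy.$$
Expanding the two updates,
$$\mathbb E\big[\|x^+\|^2+\mu\|z^+\|_{H^{-1}}^2\big]\le\|y\|^2-2\alpha\langle z,y\rangle+\mu\|z\|_{H^{-1}}^2+s\big(-2+\tfrac5{16}+\tfrac32\big)y^\top Hy.$$
The last term is nonpositive, and $\|y\|^2-2\alpha\langle z,y\rangle\le\|y-\alpha z\|^2\le(1-\alpha)\|x\|^2$. Summing over the stage gives $\alpha\sum_{t=1}^R\mathbb E\|x^t\|^2\le2\|x^0\|^2$. Each stage thus takes $4R=O(\sqrt\kappa)$ rounds and divides the expected squared distance by at least three. ∎
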